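# Excess Mass Estimates With Many Intervals: Exact Rates and a Normal Limit

Claude

*Autonomous unpublished manuscript*

The excess mass statistic $\Delta_{n,M}$ compares the best union of $M$ intervals with the best single interval. Its existing theory keeps $M$ fixed; we let $M$ vary with the sample size $n$. For every unimodal density on the line and $\log n\le M\le n$, the statistic equals an explicit deterministic quantity up to a relative error $O_P(\sqrt{\log n/M})$. For regular densities (a quadratic mode and no other flat or nearly flat part), its exact order is $(M/n)^{3/5}$ throughout $2\le M\le n$. If in addition $M\to\infty$ and $M/n\to0$, we find the constant and prove asymptotic normality. For regular densities, the Brownian bridge limit of the excess mass process over all levels persists if and only if $M=o(n^{1/6})$.

KEY WORDS: Finite dam; Multimodality; Truncated variation; Unimodal density.

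## 1. INTRODUCTION

An excess mass estimate that is allowed $M$ intervals will use them all, even when the density has one mode. The statistic $\Delta_{n,M}$ of Müller and Sawitzki (1991; hereafter MS) measures the resulting spurious gain. We determine its size as a function of both $n$ and $M$.

Theorem 2 of MS treats smooth unimodal densities and fixed $M$. It gives the order $n^{-3/5}$ at the modal level, the bound $O_P((\log n/n)^{2/3})$ away from that level, and $\Delta_{n,M}=O_P((\log n/n)^{3/5})$. Cheng and Hall (1998) found the limit law of $n^{3/5}\Delta_{n,2}$, which removes the last logarithm. Later they treated densities with a shoulder (Cheng and Hall 1999). Polonik (1995) studied general classes of sets, and Ameijeiras-Alonso, Crujeiras, and Rodríguez-Casal (2019) calibrated the test for a given number of modes. We know of no result in which the number of intervals grows. The inequality $\Delta_{n,M}\le(M-1)\Delta_{n,2}$ of MS gives only $O_P(Mn^{-3/5})$.

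Under conditions weaker than those of MS, we show that the true order is $(M/n)^{3/5}$. We also obtain exact constants for all three parts of their theorem when $M\to\infty$ and $M=o(n)$; the part away from the mode needs $M/\log n\to\infty$ and a continuity condition. In the range $M\to\infty$, $M=o(n)$, the relative error of $\Delta_{n,M}$ is asymptotically normal, with a variance that does not depend on the density. These results rest on a finite-sample inequality that assumes nothing beyond unimodality. For fixed $M$, the order $n^{-3/5}$ is already a consequence of Cheng and Hall's work.

The idea is to charge a price for each interval instead of limiting their number. The penalized maximum is an upward truncated variation (Łochowski 2011), a functional closely related to the taut string (Davies and Kovac 2004). Its link with two-sided reflection is known (Miłoś 2013), and here it becomes the overflow of a finite dam. The stationary overflow rate is classical (Takács 1967; Asmussen and Pihlsgård 2007). Central limit theorems for the corresponding diffusion functionals are due to Williams (1992) and Łochowski and Miłoś (2013). What we add is an error bound that holds for any unimodal input rate, and the analysis of the resulting saddle point in level and price.

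Section 2 introduces the deterministic approximation and the constants. Section 3 describes a test that follows from the results, which are stated in Section 4. Proofs are in the Appendix.

## 2. EXCESS MASS AND ITS DETERMINISTIC EQUIVALENT

Let $F$ have a unimodal density $f$, that is, one that is first nondecreasing and then nonincreasing. Let $F_n$ be the empirical distribution of $n$ independent observations, and put $H_{n,\lambda}=F_n-\lambda\,\mathrm{Leb}$. As in MS,

$$E(\lambda)=\int(f-\lambda)^+dx,\qquad E_{n,M}(\lambda)=\sup\sum_{j=1}^M H_{n,\lambda}(I_j),$$

where the $I_j$ are disjoint, possibly empty, intervals. Further,

$$D_{n,M}(\lambda)=E_{n,M}(\lambda)-E_{n,1}(\lambda),\qquad \Delta_{n,M}=\sup_{\lambda>0}D_{n,M}(\lambda).$$

The set $\Gamma_\lambda=\{f>\lambda\}$ is an interval. With $R_{n,M}(\lambda)=E_{n,M}(\lambda)-H_{n,\lambda}(\Gamma_\lambda)\ge0$ we have

$$D_{n,M}=R_{n,M}-R_{n,1},\qquad E_{n,M}(\lambda)-E(\lambda)=(F_n-F)(\Gamma_\lambda)+R_{n,M}(\lambda).\tag{1}$$

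For $b>0$ and $\rho\ge0$ define

$$W_\rho(b)=\sum_{0\le k\le b}\frac{\{\rho(k-b)\}^k}{k!}e^{\rho(b-k)},\qquad \psi_b(\rho)=\frac1{W_\rho(b)}-(1-\rho)^+ .$$

The deterministic counterparts of $D_{n,M}(\lambda)$ and $\Delta_{n,M}$ are

$$\delta_{n,M}(\lambda)=\frac1n\inf_{b>0}\{Mb+\Psi_\lambda(b)\},\qquad \delta_{n,M}=\sup_{\lambda>0}\delta_{n,M}(\lambda),\tag{2}$$

where $\Psi_\lambda(b)=n\lambda\int\psi_b(f(x)/\lambda)\,dx$.

*Example.* For the uniform distribution on $[0,1]$, Lemma 4 in the Appendix gives $\Psi_\lambda(b)\le n\{1+O(1/b)\}/(2b)$, with asymptotic equality at $\lambda=1$. Hence $\delta_{n,M}\sim\sqrt{2M/n}$ for $M=o(n)$.

The quantities in (2) depend on $f$ only through the law of $f(X)$, where $X\sim F$. We state regularity in these terms.

**(R)** $f$ is unimodal with $f_0=\sup f<\infty$. The variable $Y=\log\{f_0/f(X)\}$ has a density $p$ satisfying $p(y)\le C(1+y^{-1/2})$ and $\sqrt y\,p(y)\to A\in(0,\infty)$ as $y\downarrow0$.

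**(R+)** Condition (R) holds and $p(y)-Ay^{-1/2}$ is bounded.

The hypotheses of Theorem 2 of MS imply (R+), with $p$ continuous and positive. They require a continuous derivative that vanishes in $\{f>0\}$ only at the mode $x_0$ and is monotone near both ends of that set. They also require $f''(x_0)<0$ and a bounded third derivative near $x_0$. Then $p(y)$ is the sum of $f^2/|f'|$ over the two solutions of $f(x)=f_0e^{-y}$. Taylor expansion at $x_0$ gives the behavior at $y=0$, with

$$A=\{2f_0^3/|f''(x_0)|\}^{1/2}.$$

The tails of $f$ are convex, so comparison with a tangent shows that $f^2/|f'|$ is at most twice the tail probability. Condition (R) does not need the third derivative.

Our constants are built from the functions

$$\varphi(v)=\frac{|v|}{e^{2|v|}-1},\qquad \sigma^2(v)=\frac{e^{-|v|}(\sinh2|v|-2|v|)}{4\sinh^3|v|},\qquad J(v)=\int_0^\infty\frac{\varphi(v-y)}{\sqrt y}\,dy,$$

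with $\varphi(0)=1/2$ and $\sigma^2(0)=1/3$. By Lemma 5, $J$ has a unique maximizer $v_*>0$. Put $J_*=J(v_*)$ and $\Sigma_*=\int_0^\infty\sigma^2(v_*-y)y^{-1/2}dy$, and define

$$\kappa_0=\tfrac53\{\tfrac32J(0)\}^{2/5},\qquad \kappa=\tfrac53(\tfrac32J_*)^{2/5},\qquad \tau^2=\frac{6\Sigma_*}{25J_*}.$$

These are absolute constants, and $J(0)=2^{-5/2}\sqrt\pi\,\zeta(3/2)$.

## 3. A TEST BASED ON TWO VALUES OF $M$

The calibration of Cheng and Hall (1998) requires an estimate of $A$, and thus of $f''(x_0)$. With many intervals, $A$ can be canceled instead. Suppose that $M\to\infty$, $M'/M\to\infty$, and $M(M'/n)^{2/5}\to0$; for example, take $M\sim n^{1/5}$ and $M'\sim n^{2/5}$. Set

$$\mathcal T_n=\frac{\sqrt M}{\tau}\left\{\Big(\frac{M'}{M}\Big)^{3/5}\frac{\Delta_{n,M}}{\Delta_{n,M'}}-1\right\}.$$

Under (R+), Theorem 3 (Sec. 4) shows that $\Delta_{n,M'}=\kappa A^{2/5}(M'/n)^{3/5}\{1+o_P(M^{-1/2})\}$. Applied again with $M$, it shows that $\mathcal T_n$ is asymptotically standard normal.

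Now consider a distribution whose population excess mass at some level is larger with two intervals than with one. By the Glivenko–Cantelli theorem $\Delta_{n,M}$ stays away from zero, while $\Delta_{n,M'}\le1$. Hence $\mathcal T_n\to\infty$, and rejecting for large $\mathcal T_n$ is consistent.

The level statement is asymptotic and holds for each fixed density satisfying (R+). It does not cover densities with flat parts, and we make no claim about small samples.

## 4. ASYMPTOTICS WITH MANY INTERVALS

The first result requires neither continuity nor boundedness of $f$, and it allows flat parts.

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $f$ be any unimodal density, $2\le M\le n$, $t\ge1$, and $\epsilon=\sqrt{t/M}+t/M$.

(a) For each $\lambda>0$, with probability at least $1-CMe^{-t}$,

$$|D_{n,M}(\lambda)-\delta_{n,M}(\lambda)|\le C\epsilon\{\delta_{n,M}(\lambda)+M/n\}.$$

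(b) For $\mathcal L=(0,\Lambda]$ or $\mathcal L=(0,\infty)$, with probability at least $1-Cne^{-t}$,

$$\Big|\sup_{\mathcal L}D_{n,M}-\sup_{\mathcal L}\delta_{n,M}(\cdot)\Big|\le C\epsilon\Big\{\sup_{\mathcal L}\delta_{n,M}(\cdot)+M/n\Big\}.$$

Both statements also hold with $R_{n,M}$ in place of $D_{n,M}$. Moreover $\delta_{n,M}\ge M/n$. Consequently $\Delta_{n,M}/\delta_{n,M}=1+O_P(\sqrt{\log n/M})$, uniformly over all unimodal $f$ and $\log n\le M\le n$.

The next theorem sharpens Theorem 2 of MS. We say that $X_n$ has exact order $a_n$ if both $X_n/a_n$ and $a_n/X_n$ are $O_P(1)$.

**Theorem 2.** Assume (R), let $0<\Lambda<f_0$, and let $M=M_n$ be any sequence with $2\le M\le n$. Then $\Delta_{n,M}$ has exact order $(M/n)^{3/5}$, and

$$\sup_{\lambda\le\Lambda}D_{n,M}(\lambda)=O_P\big(\{(M+\log n)/n\}^{2/3}\big).\tag{3}$$

If $M\to\infty$ and $M/n\to0$, the following limits hold in probability.

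1. $(n/M)^{3/5}D_{n,M}(f_0)\to\kappa_0A^{2/5}$.
2. If also $p$ is continuous on $(0,\infty)$ and $M/\log n\to\infty$, then
$$(n/M)^{2/3}\sup_{\lambda\le\Lambda}D_{n,M}(\lambda)\to\tfrac32(\pi^2\bar p/6)^{1/3},\qquad \bar p=\sup\{p(y):y\ge\log(f_0/\Lambda)\}.$$
3. $(n/M)^{3/5}\Delta_{n,M}\to\kappa A^{2/5}$.

The fluctuations about the limit in part 3 are Gaussian.

**Theorem 3.** Assume (R), $M\to\infty$, and $M/n\to0$. Then

$$\sqrt M\,\big(\Delta_{n,M}/\delta_{n,M}-1\big)\to N(0,\tau^2)\quad\text{in distribution},$$

and $\delta_{n,M}\sim\kappa A^{2/5}(M/n)^{3/5}$. Under (R+) the relative error of the last approximation is $O((M/n)^{1/5})$, so it may replace $\delta_{n,M}$ in the limit law when $M=o(n^{2/7})$.

Theorem 1 of MS gives a Brownian bridge limit for the excess mass process when $M$ is fixed. In the regular unimodal case we can say exactly how many intervals this limit tolerates.

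**Corollary.** Assume (R) and $1\le M\le n$, and let $B$ be a standard Brownian bridge. Consider convergence in distribution of $\sqrt n\{E_{n,M}(\lambda)-E(\lambda)\}$ to $B(F(\Gamma_\lambda))$ in $C[0,\Lambda]$.

(i) For $f_0\le\Lambda<\infty$, it holds if and only if $M=o(n^{1/6})$.

(ii) For $0<\Lambda<f_0$, with $p$ continuous and $\bar p>0$, it holds if and only if $M=o(n^{1/4})$.

## APPENDIX: PROOFS

Constants $C$ may change from line to line. They are absolute until (R) is assumed, after which they may depend on $f$.

Let $N$ be either the counting measure $nF_n$ or, in the *Poisson model*, a Poisson process with intensity $nF$. Given $\lambda,b>0$, put $H=N-n\lambda\,\mathrm{Leb}$ and $\rho(x)=f(x)/\lambda$. For an interval $I$ define

$$V_b(I)=\sup\sum_j\{H(I_j)-b\},\qquad T_b(I)=V_b(I)-H(I\cap\Gamma_\lambda).$$

The supremum is over finite, possibly empty, families of disjoint subintervals of $I$. Let $Q$ stand for $V_b$ or $T_b$. For adjacent disjoint intervals $I,I'$,

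$$Q(I)\ge-b,\qquad 0\le Q(I\cup I')-Q(I)-Q(I')\le b,\tag{A.1}$$

because at most one member of a family has to be cut in two.

The first lemma is a form of the splitting property of MS.

**Lemma 1.** With $E_{n,0}=0$, the sequence $k\mapsto E_{n,k}(\lambda)$ is concave. For $M\ge1$,

$$nR_{n,M}(\lambda)=\inf_{b>0}\{Mb+T_b(\mathbb R)\}.\tag{A.2}$$

*Proof.* Describe a family of $k$ intervals by an ordered list of $2k$ cuts of the line, with repetitions allowed. Its value is an alternating sum over the cuts.

Merge a list of $2k+2$ cuts with a list of $2k-2$ cuts. Reading from the left, the difference between the two counts moves from 0 to 4 in unit steps, so somewhere it equals 2. Exchange the tails of the lists there. This produces two ordered lists of length $2k$, and every cut keeps its sign. Hence $E_{n,k+1}+E_{n,k-1}\le2E_{n,k}$.

The sequence is also nondecreasing, and $V_b(\mathbb R)=\sup_k(nE_{n,k}-kb)$. Concave duality gives (A.2). ∎

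Let $\Pi$ be a unit-rate Poisson process. Write $h(u,\rho)$ for the probability that $t\mapsto u+\Pi(\rho t)-t$ exceeds $b$ before it reaches 0. Thus $h(0,\rho)=0$, and $h(u,\rho)=1$ for $u>b$. By coupling, $h$ is nondecreasing in $\rho$ and nonincreasing in $b$. Put

$$\bar h(u,\rho)=\int_u^{u+1}h(a,\rho)\,da,\qquad g_b(\rho)=\psi_b(\rho)+(\rho-1)^+.$$

Define measures $\mu_V(dx)=n\lambda g_b(\rho(x))dx$ and $\mu_T(dx)=n\lambda\psi_b(\rho(x))dx$. Then $\mu_T(\mathbb R)=\Psi_\lambda(b)$ and $\mu_V(\mathbb R)=\Psi_\lambda(b)+nE(\lambda)$.

The *dam* $Z_x$ on a bounded interval $I$ starts from 0. It decreases at rate $n\lambda$ while positive. At each point of $N$ it jumps from $Z$ to $\min(Z+1,b)$, with overflow $(Z+1-b)^+$.

**Lemma 2.** (a) The function $\psi_b(\rho)$ is nonincreasing in $b$, and $\rho(1-b)^+\le g_b(\rho)\le\rho$. For $\rho>0$ let $\gamma$ solve $1/\rho=\int_0^1e^{\gamma t}dt$. For $0\le u\le b+1$ there are $\xi,\xi'\in[0,1]$ such that

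$$h(u,\rho)=\frac{e^{\gamma u}-1}{e^{\gamma(b+\xi)}-1},\qquad \psi_b(\rho)=\frac{|1-\rho|}{e^{|\gamma|(b+\xi')}-1},\tag{A.3}$$

with limits taken at $\rho=1$.

(b) For bounded $I$, the total overflow equals $V_b(I)$, and almost surely

$$\Big|V_b(I)-\mu_V(I)-\int_I\bar h(Z_{x-},\rho(x))\,(N-nF)(dx)\Big|\le2b.\tag{A.4}$$

In the Poisson model, $|\mathbb EQ(I)-\mu_Q(I)|\le2b$ for every interval $I$.

*Proof.* (a) Conditioning on the first jump gives $h(u)=\int_0^u\rho e^{-\rho(u-a)}h(a+1)\,da$ on $[0,b]$. So $h'(u)=\rho\{h(u+1)-h(u)\}$ almost everywhere, and $\rho\bar h-h$ is constant on $[0,b]$.

Both $a\mapsto1-h(b-a)$ and $W_\rho$ solve $w'(a)=\rho\{w(a)-w(a-1)\}$ with $w=0$ on $(-\infty,0)$. They are therefore proportional, and $h(u)=1-W_\rho(b-u)/W_\rho(b)$. In particular $h$ is continuous in $\rho$. Evaluating the constant at $u=b$ and at $u=0$ gives

$$\rho\bar h(u,\rho)-h(u,\rho)=g_b(\rho)=\rho\int_0^1h(a,\rho)\,da\qquad(0\le u\le b).\tag{A.5}$$

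This proves the monotonicity and the bounds on $g_b$.

The process $\exp\{\gamma(u+\Pi(\rho t)-t)\}$ is a martingale, and the overshoot over $b$ is at most 1. Optional stopping gives the first formula in (A.3); for $\rho=1$ use the linear martingale. Insert this formula in (A.5) and use $\rho\int_0^1(e^{\gamma a}-1)da=1-\rho$. The result is $g_b(\rho)=(1-\rho)/(e^{\gamma(b+\xi')}-1)$, which is equivalent to the second formula.

(b) Let $V(x)=V_b(I\cap(-\infty,x])$. Let $V^\circ(x)$ be the same supremum when an interval containing $x$ is exempt from the charge $b$. Between points of $N$, $V$ is constant and $V^\circ$ falls at rate $n\lambda$ until it meets $V$. At a point of $N$, $V^\circ$ rises by 1 and $V$ becomes $\max(V,V^\circ-b)$. Hence $V^\circ-V=Z$, and $V$ is the accumulated overflow.

Put $U(u,\rho)=\int_0^uh(a,\rho)\,da$, and let $\tilde\rho$ be any unimodal step function. Where $\tilde\rho$ is constant, the process $V(x)+U(Z_x,\tilde\rho(x))$ has differential

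$$\bar h(Z_{x-},\tilde\rho)\,N(dx)-n\lambda h(Z_x,\tilde\rho)\,dx .$$

For $\rho_1\le\rho_2$ and $u\le b$ we have

$$0\le U(u,\rho_2)-U(u,\rho_1)\le U(b,\rho_2)-U(b,\rho_1).$$

By telescoping, the upward steps of $\tilde\rho$ together contribute an amount in $[0,b]$, and the downward steps an amount in $[-b,0]$. The final value of $U$ lies in $[0,b]$. So the integral of the differential over $I$ is within $2b$ of $V_b(I)$.

Let $\tilde\rho\to\rho$ pointwise, use bounded convergence, and apply (A.5). This gives (A.4). In the Poisson model the integral in (A.4) has mean zero. Monotone convergence extends the bound on the mean to unbounded $I$. Finally, $\mathbb EH(I\cap\Gamma_\lambda)=\mu_V(I)-\mu_T(I)$. ∎

**Lemma 3.** In the Poisson model, for $a\ge\max\{\mu_Q(I),b+1\}$,

$$\Pr[Q(I)>9aj]\le2^{-j}\qquad(j=0,1,\dots).\tag{A.6}$$

In both models, for $t\ge1$ and with probability at least $1-Ce^{-t}$,

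$$|Q(I)-\mu_Q(I)|\le C\big\{\sqrt{(b+1)\mu_Q(I)\,t}+(b+1)t\big\}.\tag{A.7}$$

*Proof.* Let $I'\subset I$ be an interval. Then $Q(I')+b$ is nonnegative with mean at most $4a$. By (A.1) it dominates the value of $Q$ on every initial segment of $I'$. So with probability at least $1/2$ no initial segment has $Q>8a$.

At the first passage over $8a$ the value is at most $8a+1$. By (A.1), $Q(I')$ is then at most $9a$ plus the value of $Q$ on the rest of $I'$. The strong Markov property and induction on $j$ give (A.6).

Next partition $I$ into consecutive intervals $I_1,\dots,I_\ell$. Let $\xi_j$ be the martingale differences of $Q(I)$ obtained by revealing these blocks in order. Split $I$ into $I_j$ and the parts to its left and right. By (A.1) and independence,

$$|\xi_j|\le|Q(I_j)-\mathbb EQ(I_j)|+4b.\tag{A.8}$$

Take $\ell=1+\lfloor\mu_Q(I)/(b+1)\rfloor$ blocks of equal $\mu_Q$-mass. By (A.6) and (A.8), the $\xi_j$ have conditionally exponential tails on the scale $b+1$. Bernstein's inequality for martingales and Lemma 2 give (A.7) in the Poisson model.

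To pass to the sample, let $S$ be a set with $F(S)\le1/2$. The law of the sample restricted to $S$ has a density with respect to the Poisson law on $S$. At a configuration of $k$ points this density is

$$\Pr[\mathrm{Poi}(nF(S^c))=n-k]\big/\Pr[\mathrm{Poi}(n)=n]\le C,\tag{A.9}$$

by Stirling's formula. Split $I$ at the median of $F$, apply (A.9) to each part, and recombine by (A.1). ∎

*Proof of Theorem 1.* Fix $\lambda$ and suppress it from the notation. Write $m_k=n\delta_{n,k}(\lambda)$ and $\beta=1+m_M/M$. Choose $b'$ with $Mb'+\Psi(b')\le m_M+1$. Then $b'+1\le2\beta$ and $\Psi(b')\le M\beta$. By (A.2) and (A.7), with probability at least $1-Ce^{-t}$,

$$nR_{n,M}\le m_M+C\beta(\sqrt{Mt}+t).\tag{A.10}$$

This holds for every integer $M\ge1$.

For the lower bound let $M\ge2$. If $b\ge2\beta$, then $Mb+T_b(\mathbb R)\ge(M-1)b\ge m_M$. Since $T_b$ is nonincreasing in $b$, smaller values of $b$ can be rounded up to the grid $2\beta j/M$ $(1\le j\le M)$ at a cost of $2\beta$.

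At a grid point put $y=Mb+\Psi(b)\ge m_M$. By (A.7), outside an event of probability $Ce^{-t}$,

$$Mb+T_b(\mathbb R)\ge y-C\sqrt{\beta ty}-C\beta t\ge m_M-C'\beta(\sqrt{Mt}+t).$$

The last step uses $\sqrt y\le\sqrt{m_M}+\sqrt{y-m_M}$. A union bound over the grid gives the lower bound for $R_{n,M}$.

It remains to bound $R_{n,1}$. Let $k=\lceil t\rceil$. By (A.10), $nR_{n,1}\le nR_{n,k}\le C(m_k+k)$ with probability at least $1-Ce^{-t}$. If $k>M$, then $m_k\le kb'+\Psi(b')\le3k\beta$.

If $k\le M$, note that $(e^{|\gamma|b}-1)/b$ increases with $b$. Hence (A.3) gives $\Psi(b)\le(b'+1)\Psi(b')/b$ for $b\ge b'+1$. The choice $b=(b'+1)\sqrt{M/k}$ yields $m_k\le3\beta\sqrt{kM}$. In both cases $nR_{n,1}\le C\beta(\sqrt{Mt}+t)$. With (1), this proves (a).

The lower bound in (b) follows from (a) at one nearly maximizing level. For the upper bound, partition $[0,\infty)$ into at most $2n$ cells $[\lambda_j,\lambda_{j+1})$. Use as dividing points the $i/n$-quantiles of $f(X)$ and the solutions of $E(\lambda)=i/n$, for $0<i<n$. For $\lambda$ in the $j$th cell, (1) and the monotonicity of $E_{n,M}$ give

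$$R_{n,M}(\lambda)\le R_{n,M}(\lambda_j)+\frac1n+F_n\{\lambda_j<f<\lambda_{j+1}\},$$

where $R_{n,M}(0)=0$. The last term is $1/n$ times a binomial variable with mean at most 1. It exceeds $t/n$ with probability at most $Ce^{-t}$. A union bound and (A.10) finish (b).

Finally, Lemma 2(a) gives $\Psi_\lambda(b)\ge n(1-b)^+-nE(\lambda)$. So $n\delta_{n,M}(\lambda)\ge M-nE(\lambda)$, and we let $\lambda\to\infty$. The last assertion of the theorem follows with $t=2\log n$. ∎

We now evaluate $\Psi$. Put $\chi_b(v)=b\,e^{-v/b}\psi_b(e^{v/b})$, so that

$$\Psi_\lambda(b)=\frac nb\int\chi_b\big(b\log(f/\lambda)\big)\,dF.$$

Under (R) we write $s=\log(f_0/\lambda)$, and the integral becomes $\int_0^\infty\chi_b(b(s-y))p(y)\,dy$.

**Lemma 4.** For $b\ge2$,

$$\chi_b(v)\le e^{-|v|/4},\qquad|\chi_b(v)-\varphi(v)|\le Cb^{-1}e^{-|v|/8}.\tag{A.11}$$

Under (R),

$$\sup_{s\in\mathbb R}\big|b^{3/2}\Psi_\lambda(b)/(An)-J(bs)\big|\to0\qquad(b\to\infty),\tag{A.12}$$

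and under (R+) this supremum is $O(b^{-1/2})$. Under (R), for $1\le M\le n$,

$$\delta_{n,M}(\lambda)\le C(M/n)^{3/5},\qquad \delta_{n,M}(\lambda)\le C(1+s^{-1/6})(M/n)^{2/3}\quad(s>0).\tag{A.13}$$

*Proof.* Let $\rho=e^{v/b}$ and $y=|v|/b$. The definition of $\gamma$ gives $|\gamma|\ge y$. By (A.3),

$$\chi_b(v)\le b\,\frac{e^y-1}{e^{by}-1}=e^{-(b-1)y/2}\,\frac{b\sinh(y/2)}{\sinh(by/2)}\le e^{-|v|/4}.$$

Since $\varphi(v)\le e^{-|v|}$, the second bound in (A.11) follows when $b$ is bounded or $|v|>\sqrt b$. Otherwise, $\gamma=-2\log\rho+O(\log^2\rho)$ and (A.3) give $\chi_b(v)=\varphi(v)\exp\{O((1+v^2)/b)\}$, which suffices.

For each $\eta>0$, condition (R) gives $|p(y)-Ay^{-1/2}|\le\eta y^{-1/2}+C_\eta$. Under (R+) we may take $\eta=0$. Also $\int_0^\infty e^{-b|s-y|/8}y^{-1/2}dy\le Cb^{-1/2}$ uniformly in $s$. Together with (A.11), these facts prove (A.12) and show that $\Psi_\lambda(b)\le Cnb^{-3/2}$.

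For $s>0$, splitting the integral at $y=s/2$ gives $\Psi_\lambda(b)\le Cnb^{-2}(1+s^{-1/2})$. To obtain (A.13), take $b=2(n/M)^{2/5}$ and $b=2\{(1+s^{-1/2})n/M\}^{1/3}$, respectively. ∎

Introduce the scaling

$$b_0=(An/M)^{2/5},\qquad \lambda=f_0e^{-z/b_0},\qquad b=rb_0 .$$

As $b_0\to\infty$, (A.12) gives

$$\bar\Phi_n(z,r):=r+\frac{\Psi_\lambda(b)}{Mb_0}\ \to\ \Phi(z,r):=r+r^{-3/2}J(rz),\tag{A.14}$$

uniformly in $z\in\mathbb R$ and in $r$ in compact subsets of $(0,\infty)$.

The function $\bar\Phi_n-r$ is nonnegative and nonincreasing in $r$. Also $\Phi(z,r)\to\infty$ as $r\to0$, uniformly for bounded $z$. So for bounded $z$ and large $n$, the infimum of $\bar\Phi_n$ over $r>0$ may be taken over a fixed compact set. In particular, it converges to the infimum of $\Phi$.

The next proof uses log-concavity in the manner of Ibragimov (1956).

**Lemma 5.** The function $J$ increases strictly up to a point $v_*>0$ and decreases strictly thereafter. Put $r_*=(3J_*/2)^{2/5}$, $z_*=v_*/r_*$, and $\Phi_*=5r_*/3$. Then

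$$\Phi(z,r_*)<\Phi(z_*,r_*)=\Phi_*<\Phi(z_*,r)\qquad(z\ne z_*,\ r\ne r_*).$$

*Proof.* Differentiation and integration by parts give

$$\frac{J'(v)}{\varphi(v)}=\frac12\int_0^\infty\Big\{1-\frac{\varphi(v-y)}{\varphi(v)}\Big\}y^{-3/2}dy .$$

The function $\log\varphi(v)=-|v|-\log(2\sinh v/v)$ is strictly concave. So the right side is strictly decreasing in $v$. It is positive at $v=0$, and $J(v)\to0$ as $v\to\infty$. This proves the first statement and the left inequality.

Next, $r^{-3/2}J(rz)=\int_0^\infty|z-y|\,(e^{2r|z-y|}-1)^{-1}y^{-1/2}dy$ is strictly convex in $r$. Since $J'(v_*)=0$, the derivative of $\Phi(z_*,\cdot)$ at $r_*$ is $1-\frac32J_*r_*^{-5/2}=0$. This gives the right inequality. ∎

*Proof of Theorem 2.* Part 3 follows from Theorem 3, which is proved below without using it.

For (3), increase $M$ to $\max(M,\lceil\log n\rceil)$. Then apply Theorem 1(b) with $t=2\log n$, and use (A.13).

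For part 1, (A.14) gives $n\delta_{n,M}(f_0)/(Mb_0)\to\min_r\{r+J(0)r^{-3/2}\}=\kappa_0$. Apply Theorem 1(a) with $t=\sqrt M$.

For part 2, note that $\int\varphi=\pi^2/12$. By (A.11) and the continuity of $p$, as $b\to\infty$,

$$b^2\Psi_\lambda(b)/n\to\pi^2p(s)/12\quad(s>0),\qquad\limsup_{b\to\infty}\ \sup_{\lambda\le\Lambda}\ b^2\Psi_\lambda(b)/n\le\pi^2\bar p/12 .$$

Take $b=r(n/M)^{1/3}$ and minimize over $r$, using monotonicity in $b$ as before. This gives

$$(n/M)^{2/3}\delta_{n,M}(\lambda)\to\tfrac32\{\pi^2p(s)/6\}^{1/3},\tag{A.15}$$

and the same limit with $\bar p$ for the supremum over $\lambda\le\Lambda$. Theorem 1(b) with $t=2\log n$ completes part 2.

We turn to the exact order. For the upper bound we may assume $b_0\ge1$, because $\Delta_{n,M}\le1$. Let $\lambda_j=f_0\exp(-\sqrt j/b_0)$ for $0\le j\le\lceil b_0^2\rceil$. For $\lambda_j\le\lambda\le\lambda_{j-1}$,

$$D_{n,M}(\lambda)\le E_{n,M}(\lambda_j)-H_{n,\lambda}(\Gamma_{\lambda_j})=R_{n,M}(\lambda_j)+(\lambda-\lambda_j)\mathrm{Leb}(\Gamma_{\lambda_j}).$$

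We have $\lambda_j\mathrm{Leb}(\Gamma_{\lambda_j})\le F(\Gamma_{\lambda_j})\le C(\sqrt j/b_0)^{1/2}$ and $(\lambda-\lambda_j)/\lambda_j\le C/(b_0\sqrt j)$. So the last term is at most $C(Mb_0/n)j^{-1/4}$.

By (A.13), $n\delta_{n,M}(\lambda_j)+M\le CMb_0j^{-1/12}$. Apply (A.10) with $t=u+2\log j$, where $u\ge1$, and sum the exceptional probabilities. For each $K\ge0$, with probability at least $1-Ce^{-u}$,

$$\sup_{K\le z\le b_0}\frac{nD_{n,M}(\lambda)}{Mb_0}\le Cu(1+K)^{-1/7}.\tag{A.16}$$

Levels with $z\ge b_0$ satisfy $\lambda\le f_0/e$ and are covered by (3). For $z\le0$ we have $D_{n,M}(\lambda)\le E_{n,M}(f_0)=R_{n,M}(f_0)$, which is controlled by (A.10) and (A.13). Thus $\Delta_{n,M}=O_P((M/n)^{3/5})$.

For the lower bound fix $\alpha>0$. By part 1 there are $M_0\ge2$ and $\eta,c>0$ such that

$$\Pr[D_{n,M}(f_0)\ge c(M/n)^{3/5}]\ge1-\alpha\qquad(M_0\le M\le\eta n).$$

For $M<M_0\le\eta n$, concavity gives $D_{n,M}\ge D_{n,M_0}/(M_0-1)$. In the remaining cases $M/n$ is bounded away from zero, and $\Delta_{n,M}\ge(M-1)/n$ follows by taking $\lambda$ large. ∎

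*Proof of Theorem 3.* Write $\theta=(z,r)$ and $\theta_*=(z_*,r_*)$, and set

$$\Phi_n(\theta)=r+\frac{T_b(\mathbb R)}{Mb_0},\qquad G_n(\theta)=\sqrt M\{\Phi_n(\theta)-\bar\Phi_n(\theta)\}=\frac{T_b(\mathbb R)-\Psi_\lambda(b)}{b_0\sqrt M}.$$

By (A.7), $G_n(\theta)=O_P(1)$ for each $\theta$.

*Step 1: $G_n$ is asymptotically equicontinuous on each box $[0,K]\times[1/K,K]$.* Constants in this step may depend on $K$. We have

$$G_n(\theta)=\frac{V_b(\mathbb R)-\mu_V(\mathbb R)}{b_0\sqrt M}-\frac{n(F_n-F)(\Gamma_\lambda)}{b_0\sqrt M}.$$

Since $nF(\Gamma_\lambda)/(Mb_0^2)\to2\sqrt z$, the second term is a local empirical process of $Y$. By the invariance principle it converges uniformly in law to a Wiener process evaluated at $2\sqrt z$. For the first term, (A.1), (A.9), and Lemma 2 reduce the claim to equicontinuity of

$$\{V_b(I)-\mathbb EV_b(I)\}/(b_0\sqrt M)$$

in the Poisson model, where $I$ is either half-line at the median.

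Write $V(\theta;I)$ for $V_b(I)$. It is nonnegative, jointly convex in $(\lambda,b)$, and nonincreasing in both. Its maximum over $[-1,K+1]\times[1/(2K),K+1]$ is therefore attained at $\theta_0=(K+1,1/(2K))$. The coordinates $(b_0\lambda/f_0,b/b_0)$ are uniformly bi-Lipschitz equivalent to $(z,r)$ on this set. So convexity gives, for $\theta,\theta'$ in the smaller box and $d=|\theta-\theta'|$,

$$|\tilde Q(I')|\le Cd\,V(\theta_0;I'),\qquad \tilde Q(I'):=V(\theta;I')-V(\theta';I'),$$

for every interval $I'$. At $\theta_0$ we have $\mu_V(\mathbb R)\le CMb_0$, by (A.14) and $E(\lambda)\le s\Pr[Y\le s]\le Cs^{3/2}$.

Suppose $Md\ge1$. Cut $I$ into $\lceil Md\rceil$ blocks of equal $\mu_V$-mass at $\theta_0$. By (A.6), $\|\tilde Q(I_j)\|_6\le Cb_0$ on each block. The functional $\tilde Q$ is additive up to $Cb_0$, so the argument for (A.8) gives $\|\xi_j\|_6\le Cb_0$ for its martingale differences. Burkholder's inequality then yields

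$$\|\tilde Q(I)-\mathbb E\tilde Q(I)\|_6\le Cb_0\sqrt{Md}.$$

If $Md<1$, the same bound follows directly from $\|\tilde Q(I)\|_6\le CdMb_0$. The normalized increments thus have sixth moments at most $Cd^3$. Kolmogorov's criterion in two dimensions proves the claim.

In particular, $\Phi_n\to\Phi$ in probability, uniformly on boxes.

*Step 2: reduction to $G_n(\theta_*)$.* By (A.2) and (2),

$$\phi_n(z):=\frac{nR_{n,M}(\lambda)}{Mb_0}=\inf_r\Phi_n(z,r),\qquad\bar\phi_n(z):=\frac{n\delta_{n,M}(\lambda)}{Mb_0}=\inf_r\bar\Phi_n(z,r).$$

By (A.14) and Lemma 5, $\sup\bar\phi_n\to\Phi_*$. Any $z_n$ with $\bar\phi_n(z_n)\ge\sup\bar\phi_n-1/M$ tends to $z_*$. Under (R+) the error in (A.14) is $O(b_0^{-1/2})$, and hence so is $\sup\bar\phi_n-\Phi_*$. This proves the assertions about $\delta_{n,M}$.

The function $\Phi_n-r$ is nonincreasing in $r$ and at least $-r/2$. So for bounded $z$ the random infimum can also be confined to a compact set of $r$, with probability tending to one. Given $\eta>0$, Lemma 5 then provides $\eta'\in(0,\min(\eta,z_*))$ such that, for $|z-z_*|\le\eta'$, both infima may be restricted to $|r-r_*|\le\eta$. For these $z$,

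$$\big|\sqrt M\{\phi_n(z)-\bar\phi_n(z)\}-G_n(\theta_*)\big|\le\sup_{|\theta-\theta_*|\le2\eta}|G_n(\theta)-G_n(\theta_*)|.\tag{A.17}$$

Let $d_n(z)=nD_{n,M}(\lambda)/(Mb_0)\le\phi_n(z)$. By (A.10) and (A.13), applied with one interval, $nR_{n,1}=O_P(n^{2/5})$ at the level corresponding to $z_n$. Hence

$$d_n(z_n)=\phi_n(z_n)-O_P(M^{-3/5}),\tag{A.18}$$

and this tends to $\Phi_*$.

Other levels do not compete:

- For $z\le0$, $d_n(z)\le\Phi_n(0,r_*)$.
- For $0\le z\le K$, $d_n(z)\le\Phi_n(z,r_*)$.
- For $z\ge K$, (A.16) and (3) show that $\sup d_n\le\Phi_*/2$ with probability arbitrarily close to one, once $K$ and $n$ are large.

By Lemma 5, with probability tending to one, the supremum of $d_n$ may be restricted to $|z-z_*|\le\eta'$. Combine this with (A.17) and (A.18), and let $\eta\to0$ using Step 1. We obtain

$$\frac{n(\Delta_{n,M}-\delta_{n,M})}{b_0\sqrt M}=G_n(\theta_*)+o_P(1).\tag{A.19}$$

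*Step 3: the limit of $G_n(\theta_*)$.* From now on $\theta=\theta_*$, so $b=r_*b_0$ and $Anb^{-1/2}=2Mb^2/(3J_*)$. Put $v(x)=b\log\rho(x)$. For fixed $L>0$, let $S=\{x:v(x)>v_*-L\}$. This is a bounded interval with $F(S)\to0$ and $nF(S)\asymp Mb^2$.

By (A.11), $\mu_T(S^c)\le CMb\,e^{-L/4}$. By (A.1) and (A.7), the two components of $S^c$ contribute a term to $G_n(\theta_*)$ that is negligible as $n\to\infty$ and then $L\to\infty$.

The total variation distance between $\mathrm{Bin}(n,q)$ and $\mathrm{Poi}(nq)$ is at most $q$ (Barbour and Hall 1984). Since $F(S)\to0$, we may study $T_b(S)$ in the Poisson model. By (A.4), $T_b(S)-\mu_T(S)=\mathcal M+O(b)$, where

$$\mathcal M=\int_S\big\{\bar h(Z_{x-},\rho)-1_{\{v>0\}}\big\}\,d(N-nF).$$

This is the terminal value of a martingale with jumps bounded by 1.

Let $h^\circ_v(w)=(1-e^{-2vw})/(1-e^{-2v})$, with $h^\circ_0(w)=w$, and let $q_v(w)=\{h^\circ_v(w)-1_{\{v>0\}}\}^2$. On $S$ we have $b\gamma=-2v+O(1/b)$. So (A.3) gives $\bar h(u,\rho)=h_v^\circ(u/b)+O(1/b)$, and the predictable variation is

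$$\langle\mathcal M\rangle=n\int_Sq_{v(x)}(Z_x/b)\,dF(x)+o(Mb^2).$$

Direct integration shows that the mean of $q_v$ under the probability density proportional to $e^{2vw}$ on $[0,1]$ is $\sigma^2(v)$. We show that $q_v$ can be replaced by this mean.

Fix $\eta>0$. Since $v(x)$ is unimodal, $S$ splits into a bounded number of intervals $S_i$ on which $|v(x)-v_i|\le\eta$ and $1_{\{v(x)>0\}}=1_{\{v_i>0\}}$, for constants $v_i$. Define a smooth function $\omega$ by $\omega(0)=0$ and

$$\omega'(w)=2e^{-2v_iw}\int_0^w\{q_{v_i}(a)-\sigma^2(v_i)\}e^{2v_ia}\,da.$$

Then $\frac12\omega''+v_i\omega'=q_{v_i}-\sigma^2(v_i)$ and $\omega'(0)=\omega'(1)=0$.

On $S_i$, the compensator of $b^2\omega(Z/b)$ has the following density with respect to $n\,dF$:

$$b^2\Big\{\omega\Big(\frac{\min(Z+1,b)}b\Big)-\omega\Big(\frac Zb\Big)\Big\}-\frac b\rho\,\omega'\Big(\frac Zb\Big).$$

Use Taylor's formula, the boundary conditions, and $b(1-1/\rho)=v+O(1/b)$. This density becomes

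$$q_{v_i}(Z/b)-\sigma^2(v_i)+O\big(\eta+b^{-1}+(Z+1-b)^+\big),$$

with constants depending only on $L$. Three terms are negligible compared with $Mb^2$:

- The total change of $b^2\omega(Z/b)$ over $S_i$ is $O(b^2)$.
- Its martingale part has jumps $O(b)$, and hence is $O_P(b^2\sqrt M)$.
- The overflow term satisfies $\mathbb E\int_S(Z+1-b)^+\,n\,dF=\mathbb EV_b(S)=O(Mb)$.

Sum over $i$ and let $\eta\to0$. By (R),

$$\frac{\langle\mathcal M\rangle}{Mb^2}=\frac n{Mb^2}\int_S\sigma^2(v(x))\,dF(x)+o_P(1)\ \to\ \frac2{3J_*}\int_0^L\frac{\sigma^2(v_*-y)}{\sqrt y}\,dy$$

in probability.

We now apply the martingale central limit theorem (Jacod and Shiryaev 2003, chap. VIII) to $\mathcal M/(b\sqrt M)$. It gives a centered normal limit when the jumps tend to zero uniformly and the predictable variation converges in probability to a constant, which is the limiting variance. Letting $L\to\infty$, we conclude that

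$$G_n(\theta_*)\to N\big(0,\ 2r_*^2\Sigma_*/(3J_*)\big).$$

Divide (A.19) by $n\delta_{n,M}/(Mb_0)\to5r_*/3$. The variance becomes $6\Sigma_*/(25J_*)=\tau^2$. ∎

*Proof of the Corollary.* The process $\sqrt n(F_n-F)(\Gamma_\lambda)$ is the empirical process of the continuously distributed variable $f(X)$. It converges to $B(F(\Gamma_\lambda))$. By (1), only $\sqrt nR_{n,M}$ needs attention, and this term is nonnegative and nondecreasing in $M$.

For sufficiency, apply Theorem 1(b) to $R$ with $\max(M,\lceil\log n\rceil)$ intervals, and use (A.13). The supremum of $\sqrt nR_{n,M}$ over the relevant levels then tends to zero under the stated growth conditions.

For necessity, suppose that along a subsequence $M\ge cn^{1/6}$ in case (i), or $M\ge cn^{1/4}$ in case (ii). In case (i), part 1 of Theorem 2 bounds $\sqrt nR_{n,M}(f_0)$ below by a positive constant, with probability tending to one. In case (ii), Theorem 1(a) and (A.15) do the same at a level $\lambda\le\Lambda$ with $p(s)>0$. In either case one marginal is shifted to the right and cannot have the stated limit. ∎
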